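# A Short Proof of the Characterizations of Learnability for Classes of $\{0,\dots,n\}$-Valued Functions

Claude

*Autonomous unpublished manuscript*

Ben-David, Cesa-Bianchi, Haussler, and Long proved that, for classes of $\{0,\dots,n\}$-valued functions, PAC learnability is equivalent to uniform convergence and to the finiteness of the dimensions associated with any distinguisher. We give a short, self-contained proof of their theorem. Its probabilistic part comes from multiplying out one product, and needs no symmetrization, no concentration inequality, and no union bound over hypotheses. Its combinatorial part is one induction that treats all the dimensions together. The argument also improves the constants in the classical Vapnik–Chervonenkis inequality.

## 1. INTRODUCTION

The VC-dimension can be extended to functions with more than two values in many ways. Ben-David, Cesa-Bianchi, Haussler, and Long [1] attached two dimensions to each family $\Psi$ of mappings from the values to $\{0,1,*\}$. Their main result [1, Theorem 16] states that, if $\Psi$ separates every two values, then the finiteness of either dimension is equivalent to learnability, to uniform convergence of the losses, and to the finiteness of the VC-dimension of the loss class.

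Their proof imports two substantial upper bounds. The first is the generalized Sauer lemma of Natarajan [10] and Haussler and Long [9]. It is followed by a comparison of dimensions, a pigeonhole argument for the uniform dimensions, and a passage through the graph dimension. The second is the uniform convergence theorem of Vapnik and Chervonenkis [15]. The textbook treatment [13] rests on the same two results.

The usual proof of the second result has four steps. One replaces expectations by averages over a second sample, exchanges the two samples at random, applies Hoeffding's inequality to the exchanges, and takes a union bound over the patterns on the double sample. Recent refinements still start from a second sample [11]. Catoni [3] works with an exchangeable shadow sample and exponential moment bounds. For finite set systems, Csikós and Mustafa [5] avoid symmetrization by applying Chernoff's bound to samples of samples.

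Our main simplification replaces all four steps by the inequality

$$E\sup_{h\in\mathcal H}\prod_{i=1}^m\bigl(1+\lambda(h(z_i)-Eh)\bigr)\le E\bigl[\text{number of patterns of $\mathcal H$ on $z_1,\dots,z_m$}\bigr],$$

which holds for every class $\mathcal H$ of binary functions and every $0\le\lambda\le1$ (Lemma 4). When the product is multiplied out, each of its $2^m$ terms is the conditional probability of one pattern, and the inequality can be read off. On the combinatorial side, we bound the number of patterns by $(m+1)^s$, where $s$ is a sum over pairs of values (Lemma 1). Each condition of the theorem is compared directly with the finiteness of $s$, so no intermediate dimensions or binomial estimates are needed. The only outside facts used are Markov's inequality and $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$.

Several ingredients are old. The splitting on a coordinate in Lemma 1 is the usual step in Sauer-type lemmas [12, 10, 9]; we change only the parameter carried through the induction. Lemma 3 is the standard argument with a random target [2, 7], and the passage from uniform convergence to learning is also standard. For a single function, products of the above form are familiar from estimation by betting [16], and the same bound on the logarithm is applied to such products in [4]. The closest precedent in spirit for Lemma 4 is Talagrand's work [14], which connects uniform laws of large numbers to the probability that prescribed patterns occur on random points. We are not aware of an earlier appearance of the lemma itself.

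Section 2 contains the combinatorics, and Section 3 completes the proof of the main theorem (Theorem 6). Section 4, which is not needed for that proof, shows that the method also gives good quantitative bounds. Section 5 lists some open problems.

## 2. DIMENSIONS AND PATTERNS

Fix a positive integer $n$, put $Y=\{0,\dots,n\}$, and let $\mathcal F$ be a nonempty class of functions from a set $X$ to $Y$. For $\bar x\in X^m$, with repetitions allowed, write $f(\bar x)=(f(x_1),\dots,f(x_m))$. The elements of

$$\mathcal F|_{\bar x}=\{f(\bar x):f\in\mathcal F\}$$

are the *patterns* of $\mathcal F$ on $\bar x$.

### 2.1. *Distinguishers*

We recall the definitions of [1]. Let $\Psi$ be a family of mappings from $Y$ to $\{0,1,*\}$. A sequence $\bar x\in X^m$ is *$\Psi$-shattered* if, for some $\psi_1,\dots,\psi_m\in\Psi$,

$$\{0,1\}^m\subseteq\{(\psi_1(f(x_1)),\dots,\psi_m(f(x_m))):f\in\mathcal F\}.$$

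It is *uniformly $\Psi$-shattered* if the $\psi_i$ can be taken equal. The suprema of the lengths of such sequences are $\Psi\text{-dim}(\mathcal F)$ and $\Psi\text{-dim}_U(\mathcal F)$. The family $\Psi$ is a *distinguisher* if for all distinct $a,b\in Y$ some $\psi\in\Psi$ satisfies $\{\psi(a),\psi(b)\}=\{0,1\}$.

The *loss class* $l_{\mathcal F}$ consists of the functions $l_f$ on $X\times Y$, for $f\in\mathcal F$, where $l_f(x,y)$ is $1$ if $f(x)\ne y$ and $0$ otherwise. Its *VC-dimension* is the supremum of those $m$ for which it shatters, that is, has all $2^m$ patterns on, some sequence of $m$ pairs. Observe that $l_{\mathcal F}$ has at most $|\mathcal F|_{\bar x}|$ patterns on $(x_1,y_1),\dots,(x_m,y_m)$.

### 2.2. *Counting Patterns*

For values $a<b$, let $d_{ab}(\mathcal F)$ be the supremum of those $k\ge0$ for which $\{a,b\}^k\subseteq\mathcal F|_{\bar x}$ for some $\bar x\in X^k$. The points of such an $\bar x$ are necessarily distinct. Put

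$$s(\mathcal F)=\sum_{a<b}d_{ab}(\mathcal F).$$

We regard a subset of $Y^m$ as a class of functions on $\{1,\dots,m\}$. With this convention $s(\mathcal F|_{\bar x})\le s(\mathcal F)$.

**LEMMA 1.** *Every nonempty $S\subseteq Y^m$ satisfies $|S|\le(m+1)^{s(S)}$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Write $s=s(S)$, and let

$$S_a=\{\bar v\in Y^{m-1}:(\bar v,a)\in S\},\qquad T=\bigcup_a S_a.$$

A vector lying in exactly $r\ge1$ of the sets $S_a$ has $r\le1+\binom r2$ extensions in $S$. Hence

$$|S|\le|T|+\sum_{a<b}|S_a\cap S_b|.\tag{1}$$

No term of $s$ increases when $S$ is replaced by a nonempty subset of $T$. If $S_a\cap S_b$ is nonempty, appending the last coordinate shows that $d_{ab}(S)\ge d_{ab}(S_a\cap S_b)+1$. So $s(S_a\cap S_b)\le s-1$ for each such pair, and there are at most $s$ such pairs. By induction,

$$|S|\le m^s+s\,m^{s-1}\le(m+1)^s.\qquad∎$$

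**THEOREM 2.** *If $\Psi$ is a distinguisher, then each of $\Psi\text{-dim}(\mathcal F)$, $\Psi\text{-dim}_U(\mathcal F)$, and the VC-dimension of $l_{\mathcal F}$ is finite exactly when $s(\mathcal F)$ is finite.*

*Proof.* Shattering a sequence of length $m$, in any of the three senses, requires $2^m$ patterns of $\mathcal F$. Lemma 1 then gives $2^m\le(m+1)^{s(\mathcal F)}$, which bounds $m$ if $s(\mathcal F)$ is finite.

Conversely, suppose $\{a,b\}^k\subseteq\mathcal F|_{\bar x}$. A mapping that separates $a$ from $b$ shatters $\bar x$ uniformly, and $l_{\mathcal F}$ shatters $(x_1,a),\dots,(x_k,a)$. So each of the three dimensions is at least each of the finitely many terms of $s(\mathcal F)$. ∎

## 3. APPLICATIONS TO LEARNING

We use the learning model of [1], including its convention that all sets that arise are measurable. For a probability measure $P$ on a set $Z$, a sample $\bar z\in Z^m$, and a function $h$ on $Z$, write

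$$Ph=\int h\,dP,\qquad P_mh=\frac1m\sum_{i=1}^mh(z_i).$$

A *learning strategy* maps finite labeled samples to members of $\mathcal F$. The class $\mathcal F$ is *learnable* if some strategy and some function $m(\varepsilon,\delta)$ have the following property. For all $\varepsilon,\delta>0$, every distribution $D$ on $X$, and every target $f\in\mathcal F$, when given $m(\varepsilon,\delta)$ independent points from $D$ labeled by $f$, the strategy returns a function $g$ whose *error* $D\{x:g(x)\ne f(x)\}$ exceeds $\varepsilon$ with probability at most $\delta$.

The class $l_{\mathcal F}$ is *uniformly convergent* if for every $\varepsilon>0$ there is an $m=m(\varepsilon)$ such that every distribution $P$ on $X\times Y$ satisfies

$$P^m\{\exists f\in\mathcal F:|P_ml_f-Pl_f|\ge\varepsilon\}\le\varepsilon.$$

We start with the necessary condition.

**LEMMA 3.** *If $\mathcal F$ is learnable, then $s(\mathcal F)$ is finite.*

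*Proof.* With $m=m(\frac1{10},\frac1{10})$ examples, the expected error is at most $\frac15$ for every target and distribution. Suppose $\{a,b\}^k\subseteq\mathcal F|_{\bar x}$ with $a<b$ and $k>2m$. Let $D$ be uniform on $x_1,\dots,x_k$, and choose a random target whose pattern on $\bar x$ is uniform in $\{a,b\}^k$.

A test point drawn from $D$ lies outside the sample with probability greater than $\frac12$. In that case, given the test point and the labeled sample, its label is equally likely to be $a$ or $b$. The expected error therefore exceeds $\frac14$, a contradiction. Hence every $d_{ab}(\mathcal F)$ is at most $2m$. ∎

The next lemma is the heart of the proof.

**LEMMA 4.** *Let $\mathcal H$ be a nonempty class of $\{0,1\}$-valued functions on $Z$, let $0\le\lambda\le1$, and let $\bar z$ have distribution $P^m$. Then*

$$E\sup_{h\in\mathcal H}\prod_{i=1}^m\bigl(1+\lambda(h(z_i)-Ph)\bigr)\le E\,\bigl|\mathcal H|_{\bar z}\bigr|.$$

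*Proof.* For each $c\in\{0,1\}^m$, form a random sequence $\bar w^c$ as follows. Independently for each $i$, put $w^c_i=z_i$ with probability $\lambda c_i$, and otherwise draw $w_i^c$ afresh from $P$. Given $\bar z$, the events $h(w_i^c)=c_i$ are independent, with probabilities

$$\begin{cases}Ph+\lambda(h(z_i)-Ph)&\text{if }c_i=1,\\ 1-Ph&\text{if }c_i=0.\end{cases}$$

These two numbers add up to the $i$th factor of the product. Multiplying out, we get

$$\prod_{i=1}^m\bigl(1+\lambda(h(z_i)-Ph)\bigr)=\sum_c\Pr\{h(\bar w^c)=c\mid\bar z\}\le\sum_c\Pr\{c\in\mathcal H|_{\bar w^c}\mid\bar z\}.$$

The last sum does not depend on $h$. Each $\bar w^c$ has unconditional distribution $P^m$, so the expectation of this sum is $\sum_c\Pr\{c\in\mathcal H|_{\bar z}\}=E\,|\mathcal H|_{\bar z}|$. ∎

**COROLLARY 5.** *If $\mathcal H$ has at most $N$ patterns on every sequence of length $m$, then for $0<\varepsilon\le1$,*

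$$P^m\{\exists h\in\mathcal H:|P_mh-Ph|\ge\varepsilon\}\le2Ne^{-m\varepsilon^2/4}.$$

*Proof.* Take $\lambda=\varepsilon/2$, and recall that $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$. If $P_mh-Ph\ge\varepsilon$, the logarithm of the product in Lemma 4 is at least $m(\lambda\varepsilon-\lambda^2)=m\varepsilon^2/4$. By Markov's inequality, the probability that such an $h$ exists is at most $Ne^{-m\varepsilon^2/4}$. For deviations of the other sign, use the class $\{1-h:h\in\mathcal H\}$. ∎

We can now prove Theorem 16 of [1].

**THEOREM 6.** *Let $\Psi$ be a distinguisher. Each of the following conditions implies all the others:*

1. *$\Psi\text{-dim}(\mathcal F)<\infty$.*
2. *$\Psi\text{-dim}_U(\mathcal F)<\infty$.*
3. *The loss class $l_{\mathcal F}$ is uniformly convergent.*
4. *The loss class $l_{\mathcal F}$ has finite VC-dimension.*
5. *The class $\mathcal F$ is learnable.*

*Proof.* By Theorem 2, each of 1, 2, and 4 is equivalent to the finiteness of $s=s(\mathcal F)$.

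$(s<\infty\Rightarrow3)$ We may assume $\varepsilon\le1$. By Lemma 1 and Corollary 5, the probability of a deviation of $\varepsilon$ or more is at most $2(m+1)^se^{-m\varepsilon^2/4}$. This bound does not depend on $P$ and tends to $0$ as $m$ grows.

$(3\Rightarrow5)$ Let the strategy return a member of $\mathcal F$ that agrees with the sample, or an arbitrary member if none does. Apply 3 with parameter $\min(\varepsilon,\delta)$ to the distribution $P$ of $(x,f(x))$, where $f$ is the target. The returned function $g$ has $P_ml_g=0$. So its error $Pl_g$ is below $\varepsilon$ with probability at least $1-\delta$.

$(5\Rightarrow s<\infty)$ This is Lemma 3. ∎

The companion result [1, Theorem 18] follows with the example used there.

**THEOREM 7.** *Let $X$ be infinite. The finiteness of $\Psi\text{-dim}$ characterizes the learnable classes on $X$ exactly when $\Psi$ is a distinguisher. The same holds for $\Psi\text{-dim}_U$.*

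*Proof.* Theorem 6 covers distinguishers. If $\Psi$ does not separate $a$ from $b$, then both dimensions of $\{a,b\}^X$ are $0$. This class has $d_{ab}=\infty$, so it is not learnable by Lemma 3. ∎

## 4. FURTHER APPLICATIONS

### 4.1. *Dimension and Sample Size Bounds*

The *Natarajan dimension* of $\mathcal F$ is the supremum of those $k$ for which some $\mathcal F|_{\bar x}$, with $\bar x\in X^k$, contains a product of $k$ two-element sets. Put $q=\binom{n+1}2$. Inequality (1) gives the following convenient weakening of the bound in [9].

**LEMMA 8.** *If a nonempty $S\subseteq Y^m$ has Natarajan dimension at most $d$, then $|S|\le t^{-d}(1+qt)^m$ for all $0<t\le1$.*

*Proof.* The case $m=0$ is trivial. In (1), the set $T$ has dimension at most $d$, and each nonempty $S_a\cap S_b$ has dimension at most $d-1$. By induction, $|S|\le(t^{-d}+qt^{1-d})(1+qt)^{m-1}$. ∎

**THEOREM 9.** *Suppose $\mathcal F$ has finite Natarajan dimension $d$, and let $0<\varepsilon,\delta<1$.*

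1. *Every distinguisher $\Psi$ satisfies $d\le\Psi\text{-dim}(\mathcal F)\le3.62\,d\log_2(n+1)$.*

2. *For every target and distribution, with probability at least $1-\delta$ all members of $\mathcal F$ that agree with the sample have error at most $\varepsilon$, provided that*
$$m\ge\frac4\varepsilon\left(d\ln\frac{2q}\varepsilon+\ln\frac1\delta\right).$$

3. *For every distribution $P$ on $X\times Y$, with probability at least $1-\delta$ all $f\in\mathcal F$ satisfy $|P_ml_f-Pl_f|<\varepsilon$, provided that*
$$m\ge\frac8{\varepsilon^2}\left(d\ln\frac{8q}{\varepsilon^2}+\ln\frac2\delta\right).$$

*Proof.* For the lower bound in 1, choose at each coordinate a mapping that separates the two values of the corresponding factor. For the upper bound, take $t=(n+1)^{-3}$, so that $qt\le\frac18$. If a sequence of length $m$ is $\Psi$-shattered, Lemma 8 gives $2^m\le(n+1)^{3d}(9/8)^m$. The claim follows because $3/\log_2(16/9)<3.62$.

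For 2, apply Lemma 4 with $\lambda=1$ to the functions $1-l_g$, $g\in\mathcal F$. If $g$ agrees with the sample, its product equals $(1+Pl_g)^m$. By Markov's inequality and Lemma 8 with $t=\varepsilon/(2q)$, the probability of failure is at most

$$\left(\frac{2q}\varepsilon\right)^d\left(\frac{1+\varepsilon/2}{1+\varepsilon}\right)^m\le\left(\frac{2q}\varepsilon\right)^de^{-m\varepsilon/4}\le\delta.$$

For 3, take $t=\varepsilon^2/(8q)$. Corollary 5 bounds the probability of failure by $2(8q/\varepsilon^2)^de^{-m\varepsilon^2/8}\le\delta$. ∎

Part 1 recovers the comparison of dimensions in [1, Theorem 10], where the constant is $4.67$. Part 3 yields robust (agnostic) learning: on the event described there, any function of least empirical loss has expected loss within $2\varepsilon$ of the infimum over $\mathcal F$.

### 4.2. *The Exponent in the Deviation Bound*

Let $N(m)$ be the largest number of patterns of a binary class $\mathcal H$ on $m$ points. Corollary 5 gives the bound $2N(m)e^{-m\varepsilon^2/4}$, whereas the bound of [15] is $4N(2m)e^{-m\varepsilon^2/8}$. Devroye [6] obtained the exponent $2m\varepsilon^2$ of Hoeffding's inequality, with a factor of order $N(m^2)$. A better choice of $\lambda$ in Lemma 4 gives that exponent with $N(m)$.

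**THEOREM 10.** *For $0<\varepsilon\le\frac18$,*

$$P^m\{\exists h\in\mathcal H:|P_mh-Ph|\ge\varepsilon\}\le2N(m)e^{-2m\varepsilon^2}.$$

*Proof.* See Appendix A. ∎

## 5. CONCLUSIONS AND OPEN PROBLEMS

The characterizations of [1] follow from three short arguments: an induction that counts patterns, a random target that defeats any learner, and the expansion of a product. The last of these uses nothing about the class except its number of patterns, so it also simplifies the classical binary case.

Some restriction on $\varepsilon$ is necessary in Theorem 10. For the indicators of finite subsets of $[0,1]$ under Lebesgue measure, a deviation of $1$ is certain, while $2\cdot2^me^{-2m}<1$. We do not know the largest admissible range of $\varepsilon$. We also do not know whether a variant of Lemma 4 can remove the factor $\ln(1/\varepsilon)$ from part 3 of Theorem 9, which is ordinarily done by chaining.

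## APPENDIX A: PROOF OF THEOREM 10

Fix $h$, put $p=Ph$, and for $0\le\lambda\le\frac12$ define

$$A=1+\lambda(1-p),\qquad B=1-\lambda p,\qquad G(\lambda)=\left(p+\frac\lambda4\right)\ln A+\left(1-p-\frac\lambda4\right)\ln B.$$

Suppose $\lambda=4\varepsilon$ and $P_mh\ge p+\varepsilon$. Since $A\ge B>0$, the logarithm of the product in Lemma 4 is at least $mG(\lambda)$. As in Corollary 5, it therefore suffices to prove $G(\lambda)\ge\lambda^2/8$. Because $G(0)=0$, this follows if $G'(\lambda)\ge\lambda/4$ for $0<\lambda\le\frac12$.

Put $u=\frac12-p$ and $M=1+\lambda u$. Then $A=M+\lambda/2$, $B=M-\lambda/2$, and $M\le\frac54$. Differentiating, and using $AB\le M^2$ and the power series of $\ln\frac{1+y}{1-y}$ at $y=\lambda/(2M)$, we obtain

$$G'(\lambda)=\frac14\ln\frac AB+\frac{\lambda u^2}{AB}\ge\frac\lambda{4M}+\frac{\lambda^3}{48M^3}+\frac{\lambda u^2}{M^2}.$$

Since $M-M^2=-\lambda u-\lambda^2u^2$, it follows that

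$$\frac{4M^2}\lambda\left(G'(\lambda)-\frac\lambda4\right)\ge(4-\lambda^2)u^2-\lambda u+\frac{\lambda^2}{12M}\ge\frac{15}4u^2-\lambda u+\frac{\lambda^2}{15}=\frac1{15}\left(\lambda-\frac{15u}2\right)^2\ge0.\qquad∎$$

## REFERENCES

1. S. Ben-David, N. Cesa-Bianchi, D. Haussler, and P. M. Long, Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions, *J. Comput. System Sci.* **50** (1995), 74–86.
2. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *J. Assoc. Comput. Mach.* **36** (1989), 929–965.
3. O. Catoni, Improved Vapnik Cervonenkis bounds, arXiv:math/0410280, 2004.
4. N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, Improved second-order bounds for prediction with expert advice, *Mach. Learning* **66** (2007), 321–352.
5. M. Csikós and N. H. Mustafa, Optimal approximations made easy, arXiv:2008.08970, 2020.
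6. L. Devroye, Bounds for the uniform deviation of empirical measures, *J. Multivariate Anal.* **12** (1982), 72–79.
7. A. Ehrenfeucht, D. Haussler, M. Kearns, and L. G. Valiant, A general lower bound on the number of examples needed for learning, *Inform. and Comput.* **82** (1989), 247–261.
8. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963), 13–30.
9. D. Haussler and P. M. Long, A generalization of Sauer's lemma, *J. Combin. Theory Ser. A* **71** (1995), 219–240.
10. B. K. Natarajan, On learning sets and functions, *Mach. Learning* **4** (1989), 67–97.
11. F. Portier, A uniform relative deviation inequality for VC-subgraph classes, arXiv:2607.11719, 2026.
12. N. Sauer, On the density of families of sets, *J. Combin. Theory Ser. A* **13** (1972), 145–147.
13. S. Shalev-Shwartz and S. Ben-David, "Understanding Machine Learning: From Theory to Algorithms," Cambridge Univ. Press, Cambridge, 2014.
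14. M. Talagrand, The Glivenko–Cantelli problem, *Ann. Probab.* **15** (1987), 837–870.
15. V. N. Vapnik and A. Y. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.* **16** (1971), 264–280.
16. I. Waudby-Smith and A. Ramdas, Estimating means of bounded random variables by betting, *J. Roy. Statist. Soc. Ser. B* **86** (2024), 1–27.
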